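# The Communication Cost of Approximate Synchronization From Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice holds a uniformly random binary file, and Bob holds a copy from which each bit was deleted independently with probability $\beta$. Bob wants Alice's file up to an expected fraction $D$ of wrong bits. We determine the optimal communication rate within absolute constant factors for every $0<\beta<1$ and $0\le D<1/2$. Writing $p=1-\beta$ and $\rho=1-2D$, it is of order
$$\beta\log\frac{2}{\beta+D}\cdot\min\Big\{\rho^2,\frac{\rho^4}{p^4}\Big\},$$
both for one message and for unlimited interaction. For every fixed $\beta$, the rate therefore vanishes as the fourth power of $1-2D$. If Alice also knows Bob's file, $p^4$ becomes $p^3$, a gain that interaction cannot reproduce. When $D\to0$ and $\beta/D\to0$, we find the cost to within $o(1)$ bits per deletion: in all three models it is $\log\frac1{4D}+o(1)$. When $\rho$ is below a small constant times $p^2$, an explicit deterministic one-way protocol attains the optimal order in linear time.

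## I. Introduction

A deletion removes one bit and displaces all later ones. Even a few deletions can leave two files disagreeing in almost half of their positions. Much of the work of a synchronization protocol is therefore spent on alignment, and it is natural to ask what each degree of accuracy costs.

Exact synchronization has a long history. A Varshamov–Tenengolts (VT) checksum repairs one deletion [2], and Orlitsky [3] studied the general interactive problem. Practical interactive protocols appear in [4], [5], and Haeupler [6] gave an order-optimal randomized one-way protocol for worst-case edits. For random files and deletions, the optimal one-way rate is a conditional entropy, asymptotic to $\beta\log\frac1\beta$ for small $\beta$ [7], [8]. Ni, Tauz, Gabrys and Dolecek [1] lowered the communication bound for the protocol family of [5] from $109n\beta\log\frac1\beta$ to $28.5n\beta\log\frac1\beta$ bits.

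The protocols of [1], [5] first produce a file close to Alice's in Hamming distance, and then remove the remaining errors with parity checks. The first task is *approximate synchronization*. Reisizadeh, Schoeny, Tsai and Dolecek [9] studied it and gave upper bounds and interactive algorithms. We know of no earlier matching lower bound at positive distortion. The single-letter Wyner–Ziv formula [10] does not apply, because the two files are not aligned. A one-way converse would also be insufficient, since interaction can reduce lossy coding rates [11].

This paper determines the cost of approximate synchronization for uniform files and independent deletions. Its contributions are the following.

- **The whole rate–distortion tradeoff.** We give upper and lower bounds that agree within absolute constants at every deletion rate and distortion. They reveal a fourth-power law near $D=1/2$, where compression without Bob's file follows a square law.
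- **The value of interaction.** Unlimited interaction saves at most an absolute constant factor. Giving Bob's file to Alice can save a factor of order $1/(1-\beta)$.
- **A sharp formula at small distortion.** For $\beta\ll D\ll1$, the optimal cost is $\log\frac1{4D}+o(1)$ bits per deletion, and one message achieves it.
- **An explicit protocol.** In the fourth-power regime, pivots made of majority votes give an order-optimal protocol with no feedback, no randomness and linear running time.

In particular, for fixed $0<D<1/2$ the cost is $\Theta(n\beta)$. The factor $\log\frac1\beta$ is needed only for vanishing distortion.

Section II defines the model, and Section III describes the protocols. Section IV states and discusses the theorems, which are proved in the Appendix.

## II. Background

We write bits as signs. Alice's file $X$ is uniform on $\{\pm1\}^n$. Let $B_i=1$ if bit $i$ survives and $B_i=0$ otherwise. The $B_i$ are independent of one another and of $X$, with mean $p=1-\beta$. Bob holds the subsequence $Y$ of surviving bits. The *alignment* at time $t$ is $J_t=B_1+\dots+B_t$.

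An equivalent construction is useful. Take $B$ and independent uniform signs $(Z_j)_{j\in\mathbb Z}$ and $(\xi_i)$. Put $X_i=Z_{J_i}$ if $B_i=1$, and $X_i=\xi_i$ otherwise. Then $Y=(Z_1,\dots,Z_{J_n})$, and $Z$ is independent of $B$.

The parties exchange a transcript $\Pi$ over a noiseless link. Bob outputs $\hat X\in\{\pm1\}^n$ as a function of $(Y,\Pi)$. The *distortion* is $\frac1n\mathbb E\,d_H(X,\hat X)$, where $d_H$ is Hamming distance. Distortion $D$ corresponds to correlation
$$\frac1n\mathbb E\sum_iX_i\hat X_i=\rho=1-2D.$$
The *rate* is the maximum number of bits sent, counting both directions, divided by $n$. Random coins can be fixed without increasing rate or distortion, so lower bounds need only treat deterministic protocols.

We take the infimum of the limiting rates of protocols whose distortion is at most $D+o(1)$ as $n\to\infty$. It is denoted by

- $R_\to(\beta,D)$ when only Alice speaks;
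- $R_\leftrightarrow(\beta,D)$ when the number of rounds is unrestricted;
- $R_Y(\beta,D)$ when Alice is *informed*, meaning that she also knows $Y$.

An informed Alice can simulate any conversation, so $R_Y\le R_\leftrightarrow\le R_\to$.

Rates are in bits and $\log$ has base two. Entropies, including the binary entropy $h$, are in nats. The notation $f\asymp g$ means that $f/g$ lies between positive absolute constants. We set $\operatorname{sgn}(0)=1$.

## III. Synchronization Algorithm

The explicit protocol has two modules. The first estimates the alignment to within about $\ell$ symbols of $Y$. The second turns these estimates into a reconstruction.

Let $K$ and $A\ge K$ be large absolute integers, fixed in Appendix D. Let $w$ be the largest odd integer with $pw\le p^2/(64K\rho^2)$, and set
$$\ell=pw,\qquad m=\lceil A/p\rceil,\qquad T=\Big\lfloor\frac{\ell^2}{A\beta p}\Big\rfloor .$$
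Symbols requested outside a file are read as $+1$.

### A. The Matching Module

The pivots of [1], [5] are substrings of $X$. Ours are sequences of majority votes, which remain informative under any fixed deletion rate. Holden, Pemantle and Peres [12] used signs of block sums for alignment in trace reconstruction. As in one-way document exchange [13], we send information at many scales at once.

At level $j$, put $w_j=3^jw$, $\ell_j=3^j\ell$, $T_j=3^jT$ and $m_j=2^jm$. Let $j^*=\lceil0.6\log_3n\rceil$. For each $0\le j<j^*$ and each multiple $t\in[0,n]$ of $T_j$, Alice sends the pivot
$$s_k=\operatorname{sgn}\sum_{t+(k-1)w_j<i\le t+kw_j}X_i,\qquad k=1,\dots,m_j.$$

Bob starts from $\hat J_{j^*}(t)=pt$ and works down through the levels. At level $j$ and position $t$, let $t'$ be the largest multiple of $T_{j+1}$ not exceeding $t$. He considers the points $a\in(\ell_j/10)\mathbb Z$ within $5\ell_j$ of $\hat J_{j+1}(t')+p(t-t')$. His estimate $\hat J_j(t)$ is the first such point maximizing
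$$\operatorname{score}(a)=\sum_{k=1}^{m_j}s_k\sum_{a+(k-1)\ell_j<y\le a+k\ell_j}Y_y .$$

### B. The Reconstruction Module

Bob divides the output into blocks $(t,t+Kw]$. For each block, let $t_0$ be the largest multiple of $T$ not exceeding $t$, and put $a=\hat J_0(t_0)+p(t-t_0)$. He fills the whole block with
$$\operatorname{sgn}\sum_{a<y\le a+K\ell}Y_y .$$

### C. A Protocol for Small Distortion

When $\beta\ll D\ll1$, we use the pivots and segments of [1], [5]. Our segments are much shorter than $1/\beta$, so almost every deletion is alone in its segment. For each segment, Alice computes a VT-type checksum of the occurrences of a rare pattern, a device related to the indicator vectors of [14]. She adds discrete Laplace noise to it. The result locates a deletion approximately and says almost nothing about the deleted value. The pivots, pattern counts and noisy checksums are then compressed by a Wyner–Ziv code. Appendix F gives the details.

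## IV. Analysis and Discussion

All statements concern the model of Section II.

**Theorem 1.** *Let $0<\beta<1$ and $0\le D<1/2$, and put $p=1-\beta$ and $\rho=1-2D$. Then*
$$R_\to(\beta,D)\asymp R_\leftrightarrow(\beta,D)\asymp\beta\log\frac2{\beta+D}\cdot\min\Big\{\rho^2,\frac{\rho^4}{p^4}\Big\},$$
$$R_Y(\beta,D)\asymp\beta\log\frac2{\beta+D}\cdot\min\Big\{\rho^2,\frac{\rho^4}{p^3}\Big\}.$$

For small parameters the constant factors can be removed.

**Theorem 2.** *Let $R$ be any of $R_\to$, $R_\leftrightarrow$ and $R_Y$.*

*(i) There is an absolute $\epsilon_0>0$ such that, uniformly for $\beta+D\le\epsilon_0$,*
$$R(\beta,D)=\beta\Big(\log\frac1{\beta+D}+O(1)\Big).$$

*(ii) If $D\to0$ and $\beta/D\to0$, then*
$$R(\beta,D)=\beta\Big(\log\frac1{4D}+o(1)\Big).$$

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For fixed $\beta$ and $0<\rho\le cp^2$, the deterministic one-way protocol of Sections III-A and III-B has distortion at most $(1-\rho)/2+o(1)$. It sends at most $Cn\beta\rho^4/p^4+o(n)$ bits and uses $O(n)$ arithmetic operations.*

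For comparison, exact one-way synchronization costs $\log\frac1\beta+\log(2e)-C_0+o(1)$ bits per deletion as $\beta\to0$, where $C_0\approx1.29$ [7], [8]. Synchronizing a fraction $\rho$ of the file exactly and guessing the rest costs about $\rho\log\frac1\beta$ bits per deletion. By Theorem 1, this strategy loses an unbounded factor as $\beta\to0$ at fixed $D>0$, and also as $\rho\to0$ at fixed $\beta$.

**The fourth power.** Knowing the alignment to within $\ell$ gives correlation of order $p/\sqrt\ell$. The alignment drifts by $\ell$ over about $\ell^2/(\beta p)$ positions, after which the estimate must be refreshed. A refresh costs $O(1)$ bits for an informed Alice and $O(1/p)$ bits otherwise. Taking $\ell\approx p^2/\rho^2$ gives the rates $\beta\rho^4/p^3$ and $\beta\rho^4/p^4$. Alice can also ignore $Y$ and pay order $\rho^2$.

**The lower bounds.** Suppose that Bob learns little about $B$. We show that his posterior for $J_i$ is then nearly invariant under a unit shift, so it must average many independent symbols of $Y$. This is an entropy version of the Donsker–Varadhan principle that confining a random walk has an information cost [16].

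We then show that each communicated bit reveals, on average, only $O(p)$ information about $B$, however many rounds are used. This step follows the tensorization arguments for interactive data processing in [17], [18]. The new ingredient is a one-bit inequality for erasures that charges separately for information about the erasure pattern. The extra charge can be absorbed because Bob does not observe that pattern.

**The constant four.** Misplacing an isolated deletion by $d$ positions causes about $d/2$ errors, so the permitted mean displacement is $2D/\beta$. A deletion location has entropy about $\ln(e/\beta)$, and Laplace noise with this mean displacement has entropy about $\ln(4eD/\beta)$. The difference is $\ln\frac1{4D}$. This calculation is familiar from lossy coding of Poisson processes [15]. Theorem 2 shows that the value is attainable although Alice never sees the deletions, and that no other reconstruction does better.

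**Complexity.** The protocol of Theorem 3 needs only prefix sums of the two files. The small-distortion protocol uses random coding, and we make no efficiency claim for it. The absolute constants in Theorems 1 and 3 are large and have not been optimized.

## Conclusion

For uniform files and independent deletions, we have determined the cost of approximate synchronization within absolute constants for all parameters, with or without interaction. For $\beta\ll D\ll1$, we have determined it to within $o(1)$ bits per deletion. The exact constant in the fourth-power law remains open, as does the question of whether interaction ever gives a strict improvement.

## Appendix

Appendix A derives Theorem 1 from its components. Appendices B and C prove the two general lower bounds. Appendix D analyzes the explicit protocol and its informed variant. Appendices E and F prove Theorem 2.

### A. Proof of Theorem 1

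Suppose that $\Pi$ takes at most $e^{nr}$ values, so that $r$ is the rate in nats. Define
$$\mathcal F=(Z,J_n,\Pi),\qquad \iota=\frac1nI(B;\mathcal F).$$
Bob's output is a function of $\mathcal F$. Since $Z$ is independent of $B$,
$$\iota\le r+\frac{\ln(n+1)}n. \tag{1}$$

**Theorem 4.** *However $\Pi$ is generated,*
$$\frac1n\mathbb E\sum_iB_iX_i\hat X_i\le4\Big(\frac{4p^3\iota}\beta\Big)^{1/4}, \tag{2}$$
$$\Big|\frac1n\mathbb E\sum_i(1-B_i)X_i\hat X_i\Big|\le\sqrt{2\beta r}. \tag{3}$$

**Theorem 5.** *For a deterministic interactive protocol in which Alice holds only $X$ and Bob holds only $Y$,*
$$\iota\le168e^5\,p\,r+\frac{2\ln(n+1)}n .$$

**Theorem 6.** *There are absolute $c,C>0$ such that $R_Y(\beta,D)\le C\beta\rho^4/p^3$ whenever $\rho\le cp^{3/2}$.*

*Lower bounds in Theorem 1.* The correlation $\rho-o(1)$ is at most the sum of the right sides of (2) and (3). Hence $r\ge\rho^2/(8\beta)-o(1)$ or $\iota=\Omega(\beta\rho^4/p^3)$. By (1) and Theorem 5, respectively,
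$$R_Y=\Omega\big(\beta\min\{\rho^2,\rho^4/p^3\}\big),\qquad R_\leftrightarrow=\Omega\big(\beta\min\{\rho^2,\rho^4/p^4\}\big).$$
This suffices when $\beta+D$ exceeds a small absolute constant. Otherwise Theorem 2(i) gives the bound.

*Upper bounds in Theorem 1.* Note that $\log\frac2{\beta+D}\ge\log\frac43$. Theorems 3 and 6 therefore cover $\rho\le cp^2$ and $\rho\le cp^{3/2}$ in their respective models. Outside these ranges, the relevant minimum is of order $\rho^2$.

If $\beta\ge\epsilon_0/2$, use an ordinary rate–distortion code, which has rate $1-h(D)/\ln2\le\rho^2$. If $\beta<\epsilon_0/2$, then $\rho$ is bounded below by an absolute constant. In that case, apply Theorem 2(i) at distortion $\min\{D,\epsilon_0/2\}$. ∎

### B. Proof of Theorem 4

Condition on $(B,Z)$. Then $\hat X$ ranges over at most $e^{nr}$ fixed vectors. For each of them, $\sum_i(1-B_i)\xi_i\hat x_i$ is a sum of $n-J_n$ independent signs. The expected maximum of these sums is at most $\sqrt{2(n-J_n)nr}$, and the same holds for their negatives. Jensen's inequality gives (3).

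For (2) we use the Hellinger metric $\mathsf d(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$, whose square is at most the Kullback–Leibler divergence. Suppose that a variable $V$ has law $P^b$ given $B_i=b$, and marginal law $P$. Cauchy–Schwarz and the triangle inequality give
$$I(B_i;V)\ge p\,\mathsf d(P^1,P)^2+\beta\,\mathsf d(P^0,P)^2\ge p\beta\,\mathsf d(P^0,P^1)^2. \tag{4}$$

*Step 1: the alignment is nearly shift invariant.* The variable $J_{i-1}$ is a function of $B_{<i}$, and $J_i$ is a function of $(B_{>i},J_n)$. The $B_i$ are independent, so the chain rule, applied forwards and backwards, gives
$$\sum_iI(B_i;J_{i-1},\mathcal F)\le n\iota,\qquad \sum_iI(B_i;J_i,\mathcal F)\le n\iota .$$

Let $P_i^b$ be the law of $(J_{i-1},\mathcal F)$ given $B_i=b$. Let $S$ add one to the alignment coordinate and leave everything else fixed. The two conditional laws of $(J_i,\mathcal F)$ are $P_i^0$ and $SP_i^1$. By (4) and the triangle inequality through $P_i^0$,
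$$\frac1n\sum_i\mathsf d(P_i^1,SP_i^1)^2\le\eta^2,\qquad \eta^2:=\frac{4\iota}{p\beta}.$$

Choose $i$ uniformly, condition on $B_i=1$, and let $\mu$ be the law of $(i,j,\mathcal F)$ with $j=J_i$. Then $\mathsf d(\mu,S\mu)\le\eta$, and hence $\mathsf d(\mu,S^k\mu)\le k\eta$.

*Step 2: averaging over scales.* Define
$$f_k(i,j,\mathcal F)=\hat X_i\cdot\frac1k\sum_{t=0}^{k-1}Z_{j+t}.$$
The left side of (2) is $p\,\mathbb E_\mu f_1$. Under $\mu$ and all of its shifts, $j$ is independent of $Z$. Thus $f_k$ has second moment $1/k$ under each of these laws. Also $f_{2k}=(f_k+f_k\circ S^k)/2$. By Cauchy–Schwarz,
$$|\mathbb E_\mu f_k-\mathbb E_\mu f_{2k}|=\tfrac12|\mathbb E_\mu f_k-\mathbb E_{S^k\mu}f_k|\le\tfrac12\,\mathsf d(\mu,S^k\mu)\cdot\frac2{\sqrt k}\le\eta\sqrt k .$$
Summing over $k=1,2,4,\dots,M/2$, for a power of two $M$, gives
$$\mathbb E_\mu f_1\le\frac1{\sqrt M}+\frac{\eta\sqrt M}{\sqrt2-1}.$$
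If $\eta\le1/4$, choose $M\in[\frac1{4\eta},\frac1{2\eta})$ to obtain $\mathbb E_\mu f_1\le4\sqrt\eta$. For $\eta>1/4$ this bound is trivial. This proves (2). ∎

### C. Proof of Theorem 5

Put $\alpha=e^5$ and $s=84\alpha p$. If $s>1/2$, the theorem follows from (1). Assume that $s\le1/2$, which implies $\alpha p\le1/10$.

**Lemma 1.** *Let $X$ be one uniform sign, let $B$ be an independent Bernoulli$(p)$ variable, and let $\tilde Y=BX$. Alice holds $X$ and Bob holds $\tilde Y$. For any finite randomized protocol, with its public coins included in the transcript $\Pi$,*
$$I(\Pi;X)-I(\Pi;X\mid\tilde Y)\le s\,I(\Pi;X,\tilde Y)+\tfrac12I(\Pi;B).$$

*Proof.* Every term is an average over the public coins, so fix them. Write $P^b$ and $\mathbb E^b$ for conditioning on $B=b$, and put $\mathcal I=I(\Pi;X,\tilde Y)$.

The probability of a transcript prefix on inputs $(x,y)$ factors as $f(x)g(y)$, where $f$ collects Alice's steps and $g$ collects Bob's. For the prefix of length $k$, define
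$$u_k=\frac{f(1)-f(-1)}{f(1)+f(-1)},\qquad q_k=P(B=1\mid\text{prefix}).$$
Under $P^0$, $u_k$ is the posterior mean of $X$, and hence a martingale. It changes only when Alice speaks. Let $u,q$ be the final values, and let $v=\mathbb E^1[X\mid\Pi]$, with $v=0$ if $q=0$.

Put $\psi(x)=\ln2-h(\frac{1+x}2)$. The left side of the lemma equals $\mathbb EF$, where
$$F=\psi\big((1-q)u+qv\big)-(1-q)\psi(u).$$
Since $\psi(x)\ge x^2/2$ and $\mathcal I\ge I(\Pi;X\mid B)$,
$$\mathbb E[(1-q)u^2+qv^2]\le2\mathcal I,\qquad \mathbb E^0u^2\le4\mathcal I. \tag{5}$$

Let $\mathcal E$ be the event that $|u_k|>1/2$ or $q_k>\alpha p$ for some $k$. Let $\tau$ be the first such $k$, or the final time if there is none. By Bayes' rule, a prefix $\pi$ with $q_k\le\alpha p$ satisfies
$$P^1(\pi)\le2\alpha P^0(\pi). \tag{6}$$

*The probability of stopping.* If $q_\tau>\alpha p$, the divergence of Bernoulli$(q_\tau)$ from Bernoulli$(p)$ is at least $q_\tau(\ln\alpha-1)=4q_\tau$. Therefore $pP^1(q_\tau>\alpha p)\le\frac14I(\Pi;B)$. By (6) and (5), the rest of $\mathcal E$ has $P^1$-probability at most $2\alpha P^0(|u_\tau|>1/2)\le32\alpha\mathcal I$. Thus
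$$pP^1(\mathcal E)\le\tfrac14I(\Pi;B)+32\alpha p\,\mathcal I. \tag{7}$$

*The drift before stopping.* Suppose that Alice speaks after a prefix $\pi$ of length $k<\tau$. Given $X=x$, her next bit does not depend on $B$. Its law has density $(1+xu_{k+1})/(1+xu_k)$ with respect to $P^0(\cdot\mid\pi)$. Hence
$$\mathbb E[x(u_{k+1}-u_k)\mid\pi,X=x]=\frac{\mathbb E^0[(u_{k+1}-u_k)^2\mid\pi]}{1+xu_k}.$$
The denominator is at least $1/2$. Summing over prefixes and using (6) and (5), we get
$$\mathbb E^1[Xu_\tau]\le4\alpha\,\mathbb E^0u_\tau^2\le16\alpha\mathcal I. \tag{8}$$

*Bounding $F$.* Convexity gives $F\le q\psi(v)\le q$, so $\mathbb E[F1_{\mathcal E}]\le pP^1(\mathcal E)$.

Outside $\mathcal E$ we have $|u|\le1/2$ and $q\le\alpha p\le1/10$. There $\psi(u)\le u\psi'(u)$ and $|\psi'(u)-u|\le u^2$. Also $\psi''\le2$ on $[-0.6,0.6]$. Taylor's theorem gives
$$F\le q\psi(u)+q\psi'(u)(v-u)+q^2(v-u)^2\le quv+2\alpha p\,[(1-q)u^2+qv^2].$$
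Moreover,
$$\mathbb E[quv1_{\mathcal E^c}]=p\,\mathbb E^1[Xu_\tau1_{\mathcal E^c}]\le p\,\mathbb E^1[Xu_\tau]+pP^1(\mathcal E).$$
With (5) and (8), these bounds give $\mathbb EF\le2pP^1(\mathcal E)+20\alpha p\,\mathcal I$. Substituting (7) proves the lemma. ∎

Return to files of length $n$. Put $\tilde Y_i=B_iX_i$ and
$$\Delta=I(\Pi;X)-I(\Pi;X\mid\tilde Y).$$
Each transmitted bit is determined by the earlier bits and one party's input. The chain rule therefore gives $H(\Pi\mid X)+H(\Pi\mid Y)\le H(\Pi)$. Also $H(\Pi\mid B,Z)=H(\Pi\mid\tilde Y)=I(\Pi;X\mid\tilde Y)$. It follows that
$$n\iota=H(J_n)+I(B;\Pi\mid Z,J_n)\le\ln(n+1)+H(\Pi\mid Y)-H(\Pi\mid\tilde Y)\le\ln(n+1)+\Delta. \tag{9}$$

The pairs $(X_i,\tilde Y_i)$ are independent, and $Y$ is a function of $\tilde Y$. As in [19], $\Pi_i=(\Pi,\tilde Y_{<i},X_{>i})$ is the transcript of a randomized protocol on the single pair $(X_i,\tilde Y_i)$. Indeed, the parties sample $(\tilde Y_{<i},X_{>i})$ publicly. Alice then samples $X_{<i}$ privately, and Bob samples $\tilde Y_{>i}$ privately, from the appropriate conditional laws.

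Csiszár's sum identity states that
$$\Gamma:=\sum_iI(\tilde Y_i;X_{>i}\mid\Pi,\tilde Y_{<i})=\sum_iI(X_i;\tilde Y_{<i}\mid\Pi,X_{>i}).$$
Independence and the chain rule give
$$\sum_iI(\Pi_i;X_i)=I(\Pi;X)+\Gamma,\qquad \sum_iI(\Pi_i;\tilde Y_i)=I(\Pi;\tilde Y)+\Gamma,$$
$$\sum_iI(\Pi_i;X_i\mid\tilde Y_i)\le\sum_iI(\Pi;X_i\mid\tilde Y,X_{>i})=I(\Pi;X\mid\tilde Y).$$
Since $\tilde Y_{<i}$ is determined by $(Z,B_{<i})$, and $B_i$ by $\tilde Y_i$, we also have
$$\sum_iI(\Pi_i;B_i)\le\sum_iI(B_i;\mathcal F,B_{<i})+\Gamma=n\iota+\Gamma .$$
Summing Lemma 1 over $i$ now yields
$$\Delta+\Gamma\le s\,(H(\Pi)+\Gamma)+\tfrac12(n\iota+\Gamma).$$
As $s\le1/2$ and $\Gamma\ge0$, we get $\Delta\le snr+n\iota/2$. Together with (9), this proves Theorem 5. ∎

### D. Proofs of Theorems 3 and 6

We choose $K$, then $A$, and finally a sufficiently small $c$. In both theorems $\rho\le cp^{3/2}$, so
$$\ell\ge\frac{p^2}{128K\rho^2}\ge\frac{A^2}p .$$
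We ignore positions within $n^{0.99}$ of the ends of the file, which changes the distortion by $o(1)$. The windows used for any other position $t$ lie within $O(6^{j^*})=O(n^{0.98})$ of $t$ in $X$, and of $pt$ in $Y$. With probability $1-o(1)$ they are inside the files. We may therefore replace $Y$ by $Z$ in the analysis.

**Lemma 2.** *At each remaining multiple $t$ of $T$,*
$$P(|\hat J_0(t)-J_t|>\ell)=O(1/A)+o(1).$$

*Proof.* Let $t_j$ be the largest multiple of $T_j$ not exceeding $t$. Consider the level-$j$ pivot at $t_j$, and condition on $B$. Let $I_k$ be the set of indices of $Z$ that come from its $k$th window. For a fixed candidate $a$, let $W_k$ be the $k$th summation range in its score. Then
$$\mathbb E[\operatorname{score}(a)\mid B]=\kappa\sum_k|I_k\cap W_k|,\qquad \kappa=\frac{\mathbb E|X_1+\dots+X_{w_j}|}{w_j}.$$
The second and fourth moments of a sum of signs give $1/(3w_j)\le\kappa^2\le1/w_j$.

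We claim that the conditional variance is at most $6N$, where $N=\sum_k|W_k|\le2m_j\ell_j$. Split the terms $s_kZ_y$ according to whether $y\in I_k$.

- The terms with $y\in I_k$ form independent groups indexed by $k$. Their sum has variance at most $N$.
- For two distinct remaining terms, $\mathbb E[s_kZ_ys_{k'}Z_{y'}]$ vanishes unless $y\in I_{k'}$ and $y'\in I_k$. In that case it equals $\kappa^2$. Each $y$ has at most $w_j$ such partners $y'$, so this part has second moment at most $2N$.

The claim follows from $(1+\sqrt2)^2<6$.

At level $j$, require the following three events.

1. $|J_{t_j}-J_{t_{j+1}}-p(t_j-t_{j+1})|\le\ell_j$.
2. $|J_{t_j+kw_j}-J_{t_j}-k\ell_j|\le\ell_j/20$ for every $k\le m_j$.
3. Each of the at most $181$ grid points within $9\ell_j$ of $J_{t_j}$ has a score differing from its conditional mean by less than $0.3\kappa m_j\ell_j$.

By Chebyshev's and Kolmogorov's inequalities, the probability that one of them fails is
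$$O\Big(\frac{\beta pT_j}{\ell_j^2}+\frac{\beta m_j}{\ell_j}+\frac1{pm_j}\Big)=O\Big(\frac{(2/3)^j}A\Big).$$
These probabilities sum to $O(1/A)$. At the top level, $|J_{t_{j^*}}-pt_{j^*}|\le\ell_{j^*}$ with probability $1-o(1)$.

Suppose that all these events hold and that the error at level $j+1$ is at most $\ell_{j+1}$. Bob's prediction at level $j$ is then within $4\ell_j$ of $J_{t_j}$. All his candidates are covered by event 3, and one is within $\ell_j/20$ of $J_{t_j}$.

By event 2 and $\ell_j\ge20$, this candidate has $|I_k\cap W_k|\ge0.7\ell_j$ for every $k$. A candidate farther than $\ell_j$ from $J_{t_j}$ has $|I_k\cap W_k|\le0.1\ell_j$ for every $k$, and so has a smaller score. The error at level $j$ is therefore at most $\ell_j$. Induction completes the proof. ∎

*Correlation.* Fix an output block $(t,t+Kw]$. Let $S$ be the sum of its surviving symbols, and let $\hat S$ be Bob's sum. We have $\mathbb ES^2=K\ell$ and $\mathbb ES^4\le4(K\ell)^2$, so $\mathbb E|S|\ge\frac12\sqrt{K\ell}$.

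By Lemma 2 and Chebyshev's inequality, Bob's two endpoints are within $2\ell$ of $J_t$ and $J_{t+Kw}$, except with probability
$$\delta=O\big(1/A+\beta p(T+Kw)/\ell^2\big)+o(1)=O(1/A)+o(1).$$
In that case $|\hat S-S|$ is bounded by the sum of four maximal absolute partial sums of $Z$. Each has length at most $2\ell+1$ and starts at a true endpoint. By Doob's inequality, their total expectation is at most $14\sqrt\ell$.

We always have $\operatorname{sgn}(\hat S)S\ge|S|-2\min\{|\hat S-S|,|S|\}$. Consequently,
$$\mathbb E[\operatorname{sgn}(\hat S)S]\ge\tfrac12\sqrt{K\ell}-28\sqrt\ell-2\sqrt{\delta K\ell}\ge\tfrac14\sqrt{K\ell}$$
for large $K$, $A$ and $n$. The surviving symbols thus contribute at least $p/(4\sqrt{K\ell})-o(1)\ge2\rho-o(1)$ to the correlation.

*Proof of Theorem 3.* The number of bits sent is at most
$$\sum_{j<j^*}m_j\Big(\frac n{T_j}+1\Big)\le\frac{3mn}T+o(n)=O\Big(\frac{n\beta\rho^4}{p^4}\Big)+o(n).$$
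By (3), the deleted symbols reduce the correlation by at most $O(\rho^2/p^2)+o(1)$. This is at most $\rho+o(1)$ when $\rho\le cp^2$. Using prefix sums, each pivot bit and each output symbol takes $O(1)$ operations. ∎

*Proof of Theorem 6.* An informed Alice samples a deletion pattern from its conditional law given $(X,Y)$. The resulting triple has the same law as $(X,Y,B)$, so we may assume that she knows $B$.

In place of the pivots, she sends $\lfloor(J_t-pt)/\ell\rfloor$ at the multiples $t$ of $T$, coding the increments in signed unary. Each increment has magnitude at most $1+|J_{t+T}-J_t-pT|/\ell$. These bounds are i.i.d. with mean at most $2$. Thus $O(n/T)$ bits suffice with probability $1-o(1)$, and otherwise she truncates the message.

Bob now knows each of these $J_t$ to within $\ell$, so the correlation estimate above applies. The rate is $O(1/T)=O(\beta\rho^4/p^3)$. The loss in (3) is $O(\rho^2/p^{3/2})$, which is at most $\rho$ when $\rho\le cp^{3/2}$. ∎

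### E. The Lower Bound in Theorem 2

In this subsection and the next, put
$$\epsilon=\beta+D,\qquad L=\lceil\epsilon^{2/3}/\beta\rceil,\qquad \lambda=\beta L\asymp\epsilon^{2/3}.$$
We first let $n\to\infty$ and then $\epsilon\to0$. The number $N$ of deletions in a segment of length $L$ satisfies
$$P(N=1)=\lambda+O(\lambda^2),\quad \mathbb E[N1_{N\ge2}]\le\lambda^2,\quad H(N)=\lambda\ln\frac e\lambda+o(\lambda). \tag{10}$$

Suppose that a segment starts at alignment $j$ and has one deletion. Its location $\tau$ is uniform on $\{1,\dots,L\}$ and independent of $Z$. Put $y_i=Z_{j+i}$. For $1\le t\le L$, define
$$x^t=(y_1,\dots,y_t,y_t,\dots,y_{L-1}).$$
The true segment differs from $x^\tau$ in at most one position. For $t\le t'$,
$$d_H(x^t,x^{t'})=\#\{t<i\le t':y_i\ne y_{i-1}\}, \tag{11}$$
which is a sum of independent fair bits.

Consider any protocol with distortion at most $D+o(1)$, even with an informed Alice. Let $k=\lceil8\ln(1/\epsilon)\rceil\le L$. Use boundaries $t_b=t_0+bL$ and test windows $(t_b,t_b+k]$, discarding $O(1)$ segments at the ends. By averaging over $t_0$, we can make the mean number of errors per test window at most $k\epsilon$ for large $n$.

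Let $N_b$ be the deletion count of the segment $(t_{b-1},t_b]$, and put $\mathcal F_b=(\mathcal F,J_{t_{b-1}})$. Since the deletion patterns of different segments are independent,
$$n\iota\ge\sum_b\Big[H(N)-H(N_b\mid\mathcal F_b)+P(N=1)\big(\ln L-H(\tau\mid\mathcal F_b,N_b=1)\big)\Big]. \tag{12}$$

*The counts.* Each hypothesis $N_b\in\{0,1\}$ predicts a substring of $Z$ for the test window at $t_b$. Let $\hat N_b$ select the prediction closer to $\hat X$. An error requires at least one of the following:

- $N_b\ge2$;
- a deletion in the test window;
- fewer than $k/4$ differences between the two predictions;
- at least $k/8$ errors of $\hat X$ in the window.

Averaged over $b$, these events have total probability at most $\lambda^2+\beta k+e^{-k/8}+8\epsilon$. By (10), the average of $\mathbb E|N_b-\hat N_b|$ is $O(\epsilon\ln\frac1\epsilon)$. An integer variable with mean absolute value $\mu\le1/2$ has entropy $O(\mu\ln\frac1\mu)$. By concavity of entropy, the average of $H(N_b\mid\mathcal F_b)$ is therefore $O(\epsilon\ln^2\frac1\epsilon)=o(\lambda)$.

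*The locations.* Condition on $N_b=1$. Rank the locations $t$ by the distance of $x^t$ from Bob's output on the segment. This ranking is determined by $\mathcal F_b$. Let $M$ be the number of errors in the segment, and let $t_-\le\tau\le t_+$ be the extreme locations ranked no later than $\tau$. Both of their strings are within $M+1$ of Bob's output. Hence
$$d_H(x^{t_-},x^{t_+})\le2M+2 .$$

Let $0<\gamma\le1/4$. For a walk $S_i$ whose steps are $\frac12-\gamma$ minus a fair bit, $e^{8\gamma S_i}$ is a supermartingale. Its supremum therefore satisfies $\mathbb E\sup_iS_i\le1/(8\gamma)$. Applying this to (11) on both sides of $\tau$ gives
$$(\tfrac12-\gamma)\,\mathbb E[t_+-t_-]\le2\,\mathbb EM+2+\frac1{4\gamma}.$$
The average of these conditional means $\mathbb EM$ is at most $(1+O(\lambda))D/\beta$ as $n\to\infty$. Take $\gamma=\frac14\sqrt{\beta/\epsilon}$. The rank of $\tau$ is at most $t_+-t_-+1$, so its average expectation is at most $(1+O(\lambda))D^*/\beta$, where
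$$D^*=4D+C\sqrt{\beta\epsilon}$$
for an absolute constant $C$. A positive integer variable with mean $\mu$ has entropy at most $\ln(e\mu)$. The average location entropy in (12) is thus at most $\ln(eD^*/\beta)+O(\lambda)$.

Substitute both estimates into (12), and use (1), (10) and $D^*\asymp\epsilon$. We obtain
$$R_Y(\beta,D)\ln2\ge\frac\lambda L\Big(\ln\frac e\lambda+\ln\frac\lambda{eD^*}-o(1)\Big)=\beta\Big(\ln\frac1{D^*}-o(1)\Big).$$
This gives the lower bound in part (i). If $\beta/D\to0$, then $D^*=(4+o(1))D$, which gives the lower bound in part (ii). ∎

### F. The Upper Bound in Theorem 2

We use the direct part of the Wyner–Ziv theorem [10] in the following form. Take i.i.d. copies of a finite pair $(X,Y)$, a bounded distortion measure, and a finite variable $U$ with $U-X-Y$ a Markov chain. Then the expected distortion of any estimator based on $(U,Y)$ is asymptotically achievable with $I(U;X\mid Y)+o(1)$ nats per copy.

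**Lemma 3.** *Let $(X,Y)$ be the deletion source of length $n_0$, and let $U$ be as above. If an estimator based on $(U,Y)$ has distortion $D_0$, then for every $\gamma>0$,*
$$R_\to(\beta,D_0+\gamma)\ln2\le\frac{I(U;X\mid Y)}{n_0}+O\Big(\frac{\ln(n_0+1)}{n_0\gamma^2}\Big).$$

*Proof.* Alice cuts a long file into blocks of length $n_0$ and applies the Wyner–Ziv code. Bob decodes under each of the at most $(n_0+1)^{n/n_0}$ possible segmentations of his file. The true segmentation gives expected distortion $D_0+o(1)$.

Alice also sends her bits at $\lceil3n\ln(n_0+1)/(n_0\gamma^2)\rceil$ shared random positions. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the sample estimates every candidate's distortion to within $\gamma/2$. Bob outputs the candidate that does best on the sample. Finally, fix the positions. ∎

Assume that $D\to0$ and $\beta/D\to0$. Apply Lemma 3 with $\gamma=\beta$ and with $n_0\in[\beta^{-4},2\beta^{-4}]$ a multiple of $L$. The extra rate is $o(\beta)$. The variable $U$ will consist of a pivot at each segment boundary, and a count and a noisy checksum for each segment.

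*Pivots.* Let $k=\lceil5\log\frac1\beta\rceil+1$. At each interior boundary $t$, include $X_{t-k+1},\dots,X_{t+k}$ in $U$. Bob estimates $J_t$ by any $j$ such that the left half of the pivot ends at $Y_j$ or the right half starts at $Y_{j+1}$.

Except with probability $O(\beta^2k^2)$, the pivot contains at most one deletion. One half is then intact, so $j=J_t$ qualifies.

Given $B$, a proposed match equates symbols of $X$ along an increasing map of positions. Such a map has no cycles other than fixed points. The match therefore has probability $2^{-d}$, where $d$ is the number of positions that are not fixed. For the right half and $j\ne J_t$, we have $d=k$ unless $j=J_t-1$ and the deletion is at some position $t+i$ in that half. In that case $d=i$. The left half is symmetric. Thus each boundary is wrong with probability
$$O\Big(\beta^2k^2+n_02^{-k}+\beta\sum_{i\ge1}2^{-i}\Big)=O(\beta).$$
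Wrong boundaries add only $O(\beta)$ to the distortion. It remains to analyze a decoder that knows the boundaries.

*Checksums.* Fix a large integer $g$, and put $\delta=2^{-g}$. For a string $x$, let $\chi_i(x)$ indicate that $g$ consecutive $+1$'s end at position $i$. Define
$$Q(x)=\sum_i\chi_i(x),\qquad V(x)=\sum_ii\,\chi_i(x).$$
Put $a=2\delta(1-\sqrt\delta)D/\beta$. Then $a\to\infty$ and $a/L\to0$. By truncating a two-sided geometric law, choose an integer variable $W$ of finite support with
$$\mathbb E|W|\le a,\qquad H(W)\ge\ln(2ea)-o(1).$$
For each segment $x$, include $Q(x)$ and $V(x)+W$ in $U$, using an independent copy of $W$.

Suppose that the segment has one deletion, at $\tau$, and that Bob's part of it is $y$. Only the pattern occurrences crossing that location can be created or destroyed. The later occurrences move by one position. Hence $\nu=Q(x)-Q(y)$ satisfies $|\nu|\le g$ and $P(\nu\ne0)\le2g\delta$, and
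$$V(x)-V(y)=F(\tau)+O(g^2),\qquad F(t):=\nu t+\sum_{i\ge t}\chi_i(y). \tag{13}$$

*Distortion.* In a segment with one deletion, Bob chooses $\hat\tau\in\{1,\dots,L\}$ with $F(\hat\tau)$ nearest to $V(x)+W-V(y)$. He inserts $+1$ at that position. The steps of $F$ have magnitude at most $g+1$. Whether the observed value is inside or outside the range of $F$, it follows that
$$|F(\hat\tau)-F(\tau)|\le|W|+O(g^2).$$

The indicators $\chi_i(y)$ are $g$-dependent, are independent of $\tau$, and have mean $\delta$ for $i\ge g$. Apply Hoeffding's inequality on each residue class modulo $g$, and sum over interval lengths. This gives a variable $G$ with $\mathbb EG=O_g(1)$ such that, for all $t$,
$$|F(t)-F(\tau)-(\nu-\delta)(t-\tau)|\le\delta^2|t-\tau|+G.$$
Since $|\nu-\delta|\ge\delta$, we get $\mathbb E|\hat\tau-\tau|\le a/(\delta-\delta^2)+O_g(1)$.

By (11) and the random-walk bound of Appendix E with the signs reversed, the expected number of errors is at most
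$$(\tfrac12+\delta)\,\mathbb E|\hat\tau-\tau|+O_g(1)\le(1-\sqrt\delta+O(\delta))\frac D\beta+O_g(1).$$
Bob copies segments with no deletion and fills those with two or more deletions arbitrarily. The total distortion is at most
$$(1-\sqrt\delta+O(\delta))D+O_g(\beta)+\lambda^2.$$
For fixed large $g$ this is eventually below $D-\beta$, as required by Lemma 3.

*Rate.* We bound $I(U;X\mid Y)$ by first revealing the deletion counts, at a cost of $H(N)$ per segment. Given these counts and $Y$, each pivot has entropy at most $2k(h(\beta)+\beta\ln2)=o(\lambda)$. The remaining cost of a segment is at most
$$H(Q(x)\mid y)+H(V(x)+W\mid y,Q(x))-H(W). \tag{14}$$

If an integer variable $V'$ lies in an interval of $d$ integers, then
$$H(V'+W)\le\ln(d+2\sqrt{aL})+\sqrt{a/L}. \tag{15}$$
To see this, compare with the law that is constant on the interval and decays exponentially outside it, on the scale $\sqrt{aL}$.

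There are three cases.

- If $N=0$, then (14) is zero.
- If $N\ge2$, each deletion changes $Q$ by at most $g$ and $V$ by $O(g^2L)$. By (15), the cost is $O_g(N\ln\frac1D)$. By (10), this case contributes $o(\lambda)$ in total.
- If $N=1$, the count has conditional entropy $O(g^2\delta)$. By (13), we can take $d=Q(y)+O(g^2)$ when $\nu=0$, and $d=O(g^2L)$ otherwise. Also $\mathbb E[Q(y)\mid\nu=0]\le\delta L/(1-2g\delta)$. Treating the two events separately and using Jensen's inequality, we bound (14) by
$$\ln\frac{\delta L}{2ea}+O(g^2\delta)+o(1)=\ln\frac\lambda{4eD}+O(\sqrt\delta)+o(1).$$

Combining these estimates with (10) and Lemma 3 gives
$$R_\to(\beta,D)\ln2\le\frac\lambda L\Big(\ln\frac e\lambda+\ln\frac\lambda{4eD}+O(\sqrt\delta)+o(1)\Big)=\beta\Big(\ln\frac1{4D}+O(\sqrt\delta)+o(1)\Big).$$
Letting $g\to\infty$ proves part (ii).

For part (i), the bound just proved covers $C_1\beta\le D\le\epsilon_0$, for suitable absolute constants $C_1$ and $\epsilon_0$. If $D<C_1\beta$, use exact synchronization. When $d$ bits were deleted, Bob has at most $\binom nd2^d$ candidates for $X$. Random hashing therefore succeeds with probability $1-o(1)$ at any rate above
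$$\frac{h(\beta)}{\ln2}+\beta=\beta\Big(\log\frac1{\beta+D}+O(1)\Big).$$
This completes the proof of Theorem 2. ∎
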